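\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Cc}{\mathcal C}
\newcommand{\one}{\mathbf 1}

\title{On the optimal strong uniform rate of relative error regression for time series with covariate-dependent censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a lifetime and $X$ a $d$-dimensional covariate, observed along an $\alpha$-mixing sequence under right censoring. Bouhadjera and Ould Sa\"id obtained a uniform almost sure rate for the relative error regression function when the censoring is unrelated to the covariate. We remove this restriction and find the best possible exponent. If the regression function, the conditional law of $T$ and the censoring hazard have H\"older orders $s$, $a$ and $b$ in the covariate, with $a,b\in[0,1]$ and $s\ge a$, the exponent is
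\[
\min\Big\{\frac{s}{2s+d},\ \frac{a+b}{d+a}\Big\}.
\]
It is attained, without knowledge of $a$ and $b$, by replacing the Kaplan--Meier weights with signed weights that are passed between neighbours in the risk set. No estimator does better, even for independent data. In the original setting we obtain the optimal rate for every mixing exponent $\nu\ge2$ with $\nu>6/d$, where the earlier theorem needs $\nu>3+7d/2$.
\end{abstract}

\section{Introduction}

A lifetime $T>0$ is to be predicted from a covariate $X\in\R^d$. When errors are judged in proportion to the response, the best predictor minimizes $\E[(T-m(X))^2/T^2\mid X]$. Park and Stefanski (1998) identified it as the relative error regression function
\begin{equation}\label{m}
m(x)=\frac{\E[T^{-1}\mid X=x]}{\E[T^{-2}\mid X=x]}.
\end{equation}
Kernel estimators of $m$ go back to Jones et al.\ (2008). They were adapted to independent censored data by Bouhadjera et al.\ (2019) and Bouhadjera and Ould Sa\"id (2020). For censored $\alpha$-mixing data with $\alpha(k)=O(k^{-\nu})$, $\nu>3$, Bouhadjera and Ould Sa\"id (2019), cited below as BOS, followed the work of Guessoum and Ould Sa\"id (2010) on the conditional mean. They bounded the uniform error of a kernel estimator by
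\begin{equation}\label{BOS}
O_{a.s.}\Bigg(\sqrt{\frac{\log n}{nh_n^d}}+\sqrt{\frac{\log n}{nh_n^{2d/\nu}}}\Bigg)+O(h_n).
\end{equation}
Their weights come from the marginal Kaplan--Meier estimator. This is legitimate when the censoring time is independent of $(X,T)$. If loss to follow-up varies with the covariate, the estimator is in general inconsistent.

For covariate-dependent censoring one usually turns to the conditional Kaplan--Meier estimator of Beran (1981). El Ghouch and Van Keilegom (2008) do so for mixing data, with conditional laws that are smooth in the covariate. For independent data, the doubly robust transformations of Rubin and van der Laan (2007) and Sandqvist (2024) reduce the bias to a product of two estimation errors. The best use of such a product has been studied for missing data and treatment effects by Robins et al.\ (2009), Gao and Han (2020), Kennedy et al.\ (2024), Liu and Neykov (2026) and Hou and Li (2026). The function (\ref{m}) has a further difficulty: it depends on the whole law of $T$, including the late times at which almost nobody is at risk.

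We extend the theorem of BOS to covariate-dependent censoring, weaken its mixing condition, and prove that the resulting exponent is optimal. The depletion of the risk set turns out to determine this exponent. Section 2 describes the model and the estimator. Section 3 states the hypotheses and the results, Section 4 compares them with earlier work, and Section 5 contains the proofs.

\section{Presentation of the model}

Let $(X_i,T_i,C_i)_{i\ge1}$ be strictly stationary, where $C_i$ is the censoring time. The data are
\[
O_i=(X_i,Y_i,\delta_i),\qquad Y_i=T_i\wedge C_i,\qquad \delta_i=\one_{\{T_i\le C_i\}},\qquad 1\le i\le n .
\]
We write $\bar F(t|x)$ and $\bar G(t|x)$ for the survival functions of $T$ and $C$ given $X=x$. The mixing coefficients are
\[
\alpha(k)=\sup\big\{|\Pp(A\cap A')-\Pp(A)\Pp(A')|:\ A\in\sigma(O_i,i\le j),\ A'\in\sigma(O_i,i\ge j+k),\ j\ge1\big\}.
\]
We estimate $m$ on $\Cc=[0,1]^d$, equipped with the maximum norm. Any other compact set is handled by covering it with finitely many cubes on which the hypotheses hold.

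The covariates are ordered along the Hilbert curve $\mathcal H:[0,1]\to\Cc$, which is the identity if $d=1$. This map preserves Lebesgue measure and is one-to-one outside a null set. Each dyadic cube is the image of an interval of the same measure, and
\begin{equation}\label{hilbert}
\|\mathcal H(u)-\mathcal H(u')\|\le c_d|u-u'|^{1/d};
\end{equation}
see He and Owen (2016). For $X_i\in\Cc$ put $U_i=\mathcal H^{-1}(X_i)$.

The estimator depends on a bandwidth $h$, a smoothness $s>0$ and two numbers $0<\kappa<\kappa'<1/2$. The \emph{windows} are the dyadic cubes of side $h$. The \emph{cells} are the dyadic cubes of volume $p$, where $2^{-d}n^{\kappa-1}<p\le n^{\kappa-1}$. Set
\[
S=2\lceil\log_2n\rceil+1,\qquad q=\lfloor n^{1-2\kappa}\rfloor,\qquad R=\lfloor n/(4Sq)\rfloor .
\]

\begin{description}
\item[Step 1.] Form $S$ segments of $R$ blocks each. For $0\le k<S$ and $1\le r\le R$, block $r$ of segment $k$ has indices $4kRq+2(r-1)q+\{1,\dots,q\}$. Steps 2--5 are applied to each segment separately.

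\item[Step 2.] In each cell $I$, retain an observation with $X_i\in I$ if no other observation of its block falls in $I$.

\item[Step 3.] Place the retained observations of $I$ on a circle in increasing order of $U_i$, each with weight $W_i=1$. Remove them one at a time in increasing order of $Y_i$. Ties in either order are broken by block number. Suppose that the observation $j$ about to be removed is censored and that the circle still has at least three members. With $j^+$ and $j^{++}$ the two members following $j$, first make the change
\begin{equation}\label{rule}
(W_j,\ W_{j^+},\ W_{j^{++}})\ \longleftarrow\ (0,\ W_j+2W_{j^+},\ W_{j^{++}}-W_{j^+}).
\end{equation}
In all other cases the weights stay as they are.

\item[Step 4.] If the final weights of the cell satisfy $\sum_i(1+|W_i|)>n^{\kappa'}$, set them all to zero.

\item[Step 5.] For a window $B$ with centre $x_B$, let $v(x)$ be the vector of monomials of degree less than $s$ in $(x-x_B)/h$. With $x_I$ the centre of $I$, solve the linear system
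\begin{equation}\label{normal}
\sum_{I\subset B}v(x_I)\sum_{i\text{ retained in }I}W_i\delta_i\big(Y_i^{-1}-Y_i^{-2}v(X_i)^{\top}\beta\big)=0 .
\end{equation}
Take $\beta=0$ if the system is singular.

\item[Output.] For $x\in B$ put $\widehat m_h(x)=v(x)^\top\widehat\beta$, where $\widehat\beta$ is the coordinatewise median of the $S$ solutions.
\end{description}

For $s\le1$ the solution of (\ref{normal}) is $\sum W_i\delta_iY_i^{-1}/\sum W_i\delta_iY_i^{-2}$. This is the estimator of BOS with a box kernel and new weights.

Handing the weight of a censored observation to survivors is the idea of Efron (1967), and Malani (1995) hands it to survivors with similar markers. Rule (\ref{rule}) adds a second transfer, of the amount $W_{j^+}$ from $j^{++}$ to $j^+$. A summation by parts around the circle then turns the bias into a product of two increments. The median over segments is the usual median-of-means device; see Lovas and Tukora (2026) for its use under $\alpha$-mixing.

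\section{Hypotheses and main results}

Fix $L\ge2$, $0<\tau_0<\tau<\infty$, $a,b\in[0,1]$ with $a+b>0$, and $s>0$ with $s\ge a$. Put
\[
\varrho=\frac{a+b}{d+a}.
\]
The conditions below are required for all $x,x'\in\Cc$.

\begin{itemize}
\item[\textbf{M1.}] $\alpha(k)\le Lk^{-\nu}$ for some $\nu\ge2$.
\item[\textbf{M2.}] $T$ and $C$ are independent given $X$. The law of $T$ given $X=x$ has no atom and is carried by $[\tau_0,\tau]$.
\item[\textbf{H1.}] $0<\kappa<\kappa'<\nu/(2\nu+6)$.
\item[\textbf{D1.}] On $\Cc$, $X$ has a density $f$ with $1/L\le f\le L$. On $\Cc^2$, each pair $(X_i,X_j)$, $i\ne j$, has a density bounded by $L$.
\item[\textbf{D2.}] The function $m$ and its partial derivatives of order less than $s$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$.
\item[\textbf{D3.}] $\sup_t|\bar F(t|x)-\bar F(t|x')|\le L\|x-x'\|^a$.
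\item[\textbf{D4.}] There is an atomless probability measure $\Lambda$ on $[0,\tau]$ such that, for $t\le\tau$,
\[
\bar G(t|x)=\exp\Big(-\int_0^t\lambda(u|x)\Lambda(du)\Big),\qquad 0\le\lambda\le L,\qquad |\lambda(t|x)-\lambda(t|x')|\le L\|x-x'\|^b .
\]
\end{itemize}

\subsection{Some comments on the hypotheses}

Hypothesis D3 is empty when $a=0$, and so is the last inequality of D4 when $b=0$. Since D3 makes $m$ H\"older of order $a$, the condition $s\ge a$ is no restriction. The design density may be discontinuous, and $\Lambda$ is unknown. Hypothesis D4 covers, for instance, a Cox model for $C$ whose risk score is $b$-H\"older. It keeps $\bar G(\tau|x)$ away from zero, as in BOS. Also as in BOS, the probability of being at risk tends to zero at the end of the support of $T$.

\subsection{Bandwidth selection}

The bandwidth ranges over
\[
\mathcal B_n=\{h=2^{-j}:\ j\ge0,\ nh^d\ge n^{\kappa'}\}.
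\]
Our bound holds for all these values at once, so it applies to any data-driven choice among them.

\begin{theorem}\label{upper}
Assume M1--M2, H1 and D1--D4, and let $\eta>0$. There is a constant $M$, depending only on $\eta$ and the constants in the hypotheses, such that with probability at least $1-Mn^{-1-\kappa}$,
\begin{equation}\label{main}
\sup_{x\in\Cc}|\widehat m_h(x)-m(x)|\le M\Bigg(\sqrt{\frac{\log n}{nh^d}}+h^s+n^{-\varrho+\eta}+n^{-\kappa+\eta}\Bigg)\qquad\text{for all }h\in\mathcal B_n .
\end{equation}
In particular, almost surely, (\ref{main}) holds for all large $n$.
\end{theorem}

If $\nu>6s/d$, we can choose
\[
\frac{s}{2s+d}<\kappa<\kappa'<\min\Big\{\frac{2s}{2s+d},\frac{\nu}{2\nu+6}\Big\},\qquad h_n\asymp\Big(\frac{\log n}{n}\Big)^{1/(2s+d)} .
\]
This choice does not involve $a$ or $b$, and it makes the last term of (\ref{main}) negligible.

\begin{cor}\label{cor}
Assume M1--M2, D1--D4 and $\nu>6s/d$. With the choice above, for every $\eta>0$,
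\[
\sup_{x\in\Cc}|\widehat m_{h_n}(x)-m(x)|=O_{a.s.}\Bigg(\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+d}}+n^{-\frac{a+b}{d+a}+\eta}\Bigg).
\]
\end{cor}

Both terms are needed. To fix the time scale in the lower bound we suppose $[1,2]\subset[\tau_0,\tau]$.

\begin{theorem}\label{lower}
Let $\mathcal P$ be the set of i.i.d.\ models that satisfy M2 and D2--D4, with $X$ uniform on $\Cc$. There is $c>0$ such that, for every $\eta>0$,
\[
\liminf_{n\to\infty}\ \inf_{\widetilde m}\ \sup_{\Pp\in\mathcal P}\ \Pp\Bigg(\sup_{x\in\Cc}|\widetilde m(x)-m(x)|\ge c\max\Big\{\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+d}},\ n^{-\frac{a+b}{d+a}-\eta}\Big\}\Bigg)\ge\frac12 ,
\]
where the infimum is over all estimators based on $O_1,\dots,O_n$.
\end{theorem}

\begin{remark}
The rate $(\log n/n)^{s/(2s+d)}$ of uncensored independent data is therefore attained, with no extra logarithm, when
\begin{equation}\label{threshold}
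a+b>\frac{s(d+a)}{2s+d}.
\end{equation}
Under the reverse strict inequality every estimator misses it by a power of $n$. If nothing is assumed on the regularity of the lifetime law beyond D2 ($a=0$), the condition is $b>sd/(2s+d)$. If nothing is assumed on the regularity of the censoring hazard ($b=0$), it is $a>sd/(s+d)$.
\end{remark}

\begin{remark}
The value of $\varrho$ has an informal explanation. When a fraction $\sigma$ of the population survives, the survivors lie at distance $\varepsilon=(n\sigma)^{-1/d}$ from one another. Hypothesis D3 no longer relates their residual lifetimes once $\sigma=\varepsilon^a$, that is, once $\varepsilon=n^{-1/(d+a)}$. Their censoring hazards differ by $\varepsilon^b$, and the resulting error is $\sigma\varepsilon^b=n^{-\varrho}$.
\end{remark}

\section{Comparison study}

\subsection{Independent censoring}

Consider the setting of BOS, with $C$ independent of $(X,T)$ and continuously distributed. There $T$ is bounded above and below, and the functions $r_\ell(x)=f(x)\E[T^{-\ell}|X=x]$, $\ell=1,2$, are continuously differentiable. Their proof also uses $\inf_\Cc r_2>0$. Together with their bound on the joint densities, this gives M2 and D1--D4 with $s=1$, $a=0$, $b=1$ and constant $\lambda$. Condition (\ref{threshold}) holds.

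The second term of (\ref{BOS}) is dominated by the first, so the best order of (\ref{BOS}) is $(\log n/n)^{1/(d+2)}$. For a Lipschitz kernel, their hypothesis H3 requires $h_n^d\ge cn^{-(\nu-3)/(\nu+4)+\psi d}$ for some $\psi>0$. The best order is thus available under the following conditions.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $d=1$ & $d=2$ & $d=3$ & $d\ge4$\\
\hline
BOS & $\nu>6.5$ & $\nu>10$ & $\nu>13.5$ & $\nu>3+7d/2$\\
Corollary \ref{cor} & $\nu>6$ & $\nu>3$ & $\nu>2$ & $\nu\ge2$\\
\hline
\end{tabular}
\end{center}
The only case of BOS outside Corollary \ref{cor} is $d=1$, $3<\nu\le6$. There Theorem \ref{upper} gives every exponent below $\nu/(2\nu+6)$, which exceeds their limit $(\nu-3)/(\nu+4)$.

\subsection{Covariate-dependent censoring}

The weights of BOS cannot be kept. Take i.i.d.\ data with $X$ uniform on $\Cc$, $T$ uniform on $[1,2]$ and independent of $(X,C)$, and $\bar G(t|x)=e^{-(1+x_1)t}$. Our hypotheses hold with $a=b=1$, and $m$ is constant. At an interior point the estimator of BOS converges to
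\[
\frac{\E[T^{-1}w_x(T)]}{\E[T^{-2}w_x(T)]},\qquad w_x(t)=\frac{e^{-x_1t}}{\int_0^1e^{-ut}du}.
\]
For $x_1>1/2$ the function $w_x$ is strictly decreasing, so this limit is strictly smaller than $m$.

A doubly robust plug-in bound, with each nuisance function estimated at its usual rate, has remainder $n^{-a/(2a+d)-b/(2b+d)}$. This is larger than $n^{-\varrho}$ by a power of $n$. On the other side, for conditional treatment effects Kennedy et al.\ (2024) find the elbow at $a+b=sd/(2s+d)$. The threshold (\ref{threshold}) is strictly higher when $a>0$, and it is not symmetric in $a$ and $b$.

\subsection{Discussion}

When (\ref{threshold}) fails, our results determine the exponent of the minimax rate but leave a factor $n^{o(1)}$ open. We do not claim that $\nu>6s/d$ is necessary. The laws used for Theorem \ref{lower} are concentrated on short time intervals, so additional regularity in $t$ might change the exponent. Finally, the blocks and segments serve the proof, and we have not studied the estimator numerically.

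\section{Technical lemmas and proofs}

Lemmas \ref{L1} and \ref{L2} treat independent observations in one cell. Lemma \ref{L3} adds up the cells when the blocks are independent, and Lemma \ref{L4} returns to mixing blocks. All four concern a single segment, and none uses D2.

Throughout, $n$ is large. The letter $M$ denotes constants that depend only on the constants in the hypotheses, on $\eta$, and on a moment order $\gamma$ when one is present. Put $N=Rqp$ and $\bar N=n^{\kappa'}$. Then
\begin{equation}\label{sizes}
Rq\asymp\frac{n}{\log n},\qquad N\asymp\frac{n^\kappa}{\log n},\qquad R\le n^{2\kappa},\qquad qp\le n^{-\kappa},\qquad R(qp)^2\le1 .
\end{equation}

Call $\varphi(x,t)=g_1(x)t^{-1}+g_2(x)t^{-2}$ \emph{admissible} on a cell $I$ if $|g_\ell|\le M$ and $|g_\ell(x)-g_\ell(x')|\le M\|x-x'\|^a$ on $I$. For such a function, which may depend on $I$, define
\[
A_I=\sum_{i\text{ retained in }I}W_i\delta_i\varphi(X_i,Y_i),\qquad \theta_I=Rq\,\E\big[\varphi(X,T)\one_{\{X\in I\}}\big].
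\]
Let $A_I^\circ$ be the same sum as $A_I$ without Step 4. Put $Q(x,t)=\E[\varphi(x,T)\mid T>t,X=x]$, with $Q=0$ where $\bar F=0$.

By D3 and an integration by parts, $\Phi(x,t)=\bar F(t|x)Q(x,t)$ is $a$-H\"older in $x$, uniformly in $t$. Moreover
\[
\bar F(t|x)\{Q(x,t)-Q(x',t)\}=\Phi(x,t)-\Phi(x',t)+Q(x',t)\{\bar F(t|x')-\bar F(t|x)\}.
\]
Since $Q$ is bounded, it follows that
\begin{equation}\label{Q}
|Q(x,t)-Q(x',t)|\le M\min\{1,\ \|x-x'\|^a/\bar F(t|x)\}.
\end{equation}

At time $t$ the circle of Step 3 consists of the $j$ with $Y_j\ge t$. Let $j^-$ and $j^+$ be the predecessor and successor of $j$ on it. Write $Q_j=Q(X_j,t)$ and $\lambda_j=\lambda(t|X_j)$, and set
\[
\Theta(t)=\sum_{j:\,Y_j\ge t}|Q_j-Q_{j^+}|\,|\lambda_{j^-}-\lambda_j| .
\]
Let $W_j^*$ be the largest value of $|W_j|$ during Step 3.

\begin{lem}\label{L1}
Apply Step 3 to $k$ observations with fixed covariates $X_1,\dots,X_k\in I$. Suppose that the pairs $(T_j,C_j)$ are independent and follow the conditional laws given $X=X_j$. Then, almost surely,
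\[
A_I^\circ=\sum_{j}\{Q(X_j,0)+\mathcal M_j\}+\Delta,\qquad |\Delta|\le M\max_jW_j^*\Big(1+\int\Theta\,d\Lambda\Big).
\]
The $\mathcal M_j$ are uncorrelated functions of the observations, and $\E[\mathcal M_j\mid O_i,\,i\ne j]=0$. For every $\gamma\ge2$,
\begin{equation}\label{mom}
\E\sum_j(W_j^*)^\gamma\le Mk,\qquad \E\sum_j|\mathcal M_j|^\gamma\le Mk .
\end{equation}
\end{lem}

\begin{proof}
Almost surely the $Y_j$ are distinct. Let $\mathcal G_t$ be generated by the failures and censorings observed up to time $t$. Let $W_j(t)$ be the weight after these events have been processed, so that $|W_j(t)|\le3^k$. Put $D_j(t)=\one_{\{Y_j\le t,\delta_j=0\}}$. By M2 and D4,
\[
\widetilde D_j(t)=D_j(t)-\int_0^t\one_{\{Y_j\ge u\}}\lambda(u|X_j)\Lambda(du)
\]
is a martingale. So is the bounded process $V_j(t)=\E[\varphi(X_j,T_j)\mid\mathcal G_t]$. It equals $\varphi(X_j,Y_j)$ if $Y_j\le t$ and $\delta_j=1$, and $Q(X_j,t\wedge Y_j)$ otherwise. Both martingales have paths of finite variation and can jump only at $Y_j$. By independence, both remain martingales when all the $O_i$, $i\neq j$, are added to $\mathcal G_0$.

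\emph{The weights.} Let $Z(t)=\sum_j\sup_{u\le t}|W_j(u)|^\gamma$. An application of (\ref{rule}) increases $Z$ by at most
\[
2\cdot3^\gamma\big(|W_j|^\gamma+|W_{j^+}|^\gamma+|W_{j^{++}}|^\gamma\big)(t-).
\]
The map $j\mapsto j^+$ permutes the circle. Taking compensators therefore gives
\[
\E Z(t)\le k+6\cdot3^\gamma L\int_0^t\E Z\,d\Lambda .
\]
Gronwall's lemma yields the first bound in (\ref{mom}).

\emph{The decomposition.} If $j$ is on the circle at time $t$ and the circle has at least three members, put
\[
\Gamma_j(t)=W_j(t-)(Q_j-Q_{j^+}),\qquad H_j(t)=\Gamma_{j^+}(t)-\Gamma_j(t).
\]
Otherwise put $\Gamma_j=H_j=0$. These processes are bounded and predictable. When (\ref{rule}) is applied at time $t$, we have $V_i(t)=Q_i$ for the three observations concerned. The change of weights thus alters $\sum_iW_iV_i$ by
\[
-W_jQ_j+(W_j+W_{j^+})Q_{j^+}-W_{j^+}Q_{j^{++}}=H_j(t).
\]
Hence, with $\mathcal M_j=\int_0^\tau W_j(t-)\,dV_j+\int_0^\tau H_j\,d\widetilde D_j$,
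\[
\sum_jW_j(\tau)V_j(\tau)=\sum_j\{Q(X_j,0)+\mathcal M_j\}+\int\sum_jH_j\lambda_j\,d\Lambda .
\]
Summing by parts around the circle, $\sum_jH_j\lambda_j=\sum_j\Gamma_j(\lambda_{j^-}-\lambda_j)$. This is at most $\Theta(t)\max_jW_j^*$ in absolute value. At most two censored observations end with nonzero weight, so the left side differs from $A_I^\circ$ by at most $M\max_jW_j^*$. This proves the bound on $\Delta$.

\emph{The martingale terms.} The enlarged filtration gives $\E[\mathcal M_j\mid O_i,\,i\ne j]=0$. For different $j$, the integrals defining $\mathcal M_j$ are square integrable martingales of finite variation without common jumps, so they are orthogonal. Since $D_j$ jumps at most once, the Burkholder--Davis--Gundy inequality gives
\[
\E|\mathcal M_j|^\gamma\le M\,\E\big[(W_j^*)^\gamma[V_j]_\tau^{\gamma/2}\big]+M\,\E\int|H_j|^\gamma\lambda_j\,d\Lambda .
\]
The first expectation is at most $\E(W_j^*)^{2\gamma}+\E[V_j]_\tau^\gamma$, and $\E[V_j]_\tau^\gamma\le M$ because $V_j$ is bounded. Also $\sum_j|H_j(t)|^\gamma\le M\sum_j(W_j^*)^\gamma$. Summing over $j$ completes the proof.
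\end{proof}

Let $Z_r^I$ be the observation of block $r$ retained in $I$, or the symbol $\emptyset$ if there is none, and let $\widetilde\pi$ be its law. We compare it with the \emph{ideal law} $\pi$, which equals $q\,\Pp(O\in\cdot\,,X\in I)$ off $\emptyset$ and puts its remaining mass on $\emptyset$. Under $\pi^{\otimes R}$, Lemma \ref{L1} applies conditionally on the set of nonempty blocks and their covariates. The number of nonempty blocks is binomial with mean at most $LN$.

Off $\emptyset$, the difference $\mu=\pi-\widetilde\pi$ is the mean measure of the observations discarded in Step 2. It is nonnegative, and its mass is at most $L(qp)^2\le L/R$ by D1. As $\pi(\emptyset)\ge1/2$, we have $\widetilde\pi\le(1+2L/R)\pi$, and so
\begin{equation}\label{dom}
\widetilde\pi^{\otimes R}\le e^{2L}\pi^{\otimes R}.
\end{equation}

\begin{lem}\label{L2}
Under $\pi^{\otimes R}$ we have $\|\Delta\|_{L^2}\le Mn^\eta(1+Nn^{-\varrho})$ for every $\eta>0$.
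\end{lem}

\begin{proof}
We may assume $a+b\le d$. Otherwise $d=1$, and we replace $b$ by $1-a$. The new $\varrho$ is at least $1/2>\kappa$, so the bound obtained is $Mn^\eta$, which suffices.

Fix $t$, and put $\ell_j=|U_j-U_{j^+}|$ for $j$ on the circle. The $U_j$ lie in an interval of length $p$, so $\sum_j\ell_j\le2p$. By (\ref{hilbert}), (\ref{Q}) and D4, the $j$th term of $\Theta(t)$ is at most
\[
M\min\{1,\ \ell_j^{a/d}/\bar F(t|X_j)\}\ \ell_{j^-}^{b/d}.
\]
Let $\sigma=\max\{n^{-a/(d+a)},1/N\}$. Put $j$ in class $0$ if $\bar F(t|X_j)\le\sigma$, and in class $k\ge1$ if $2^{k-1}\sigma<\bar F(t|X_j)\le2^k\sigma$. There are $O(\log n)$ classes. Since $\Pp(Y\ge t|X=x)\le\bar F(t|x)$, the number $n_k$ of members of the circle in class $k$ is binomial with mean at most $LN2^k\sigma$. As $N\sigma\ge1$, this gives $\|n_k\|_{L^4}\le MN2^k\sigma$.

By H\"older's inequality, class $0$ contributes at most $Mn_0^{1-b/d}p^{b/d}$ to $\Theta(t)$. The $L^4$ norm of this quantity is at most
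\[
M(N\sigma)^{1-b/d}p^{b/d}\le M(1+Nn^{-\varrho}\log n).
\]
Here we used $p/N\le M\log n/n$ and $\frac{a}{d+a}(1-\frac bd)+\frac bd=\varrho$.

Likewise, class $k\ge1$ contributes at most $M(2^k\sigma)^{-1}n_k^{1-(a+b)/d}p^{(a+b)/d}$. Since $n\sigma\ge n^{d/(d+a)}$, the $L^4$ norm of this is at most
\[
MN\Big(\frac{p}{N\sigma}\Big)^{(a+b)/d}\le MNn^{-\varrho}\log n .
\]
Thus $\|\Theta(t)\|_{L^4}\le M(1+Nn^{-\varrho})\log^2n$ for every $t$. By (\ref{mom}), $\|\max_jW_j^*\|_{L^4}\le MN^{1/\gamma}$ for every $\gamma\ge4$. Take $\gamma$ large and apply the inequalities of Cauchy--Schwarz and Minkowski.
\end{proof}

\begin{lem}\label{L3}
Replace the $R$ blocks by independent copies. For any $K$ distinct cells, each with its own admissible function, and every $\eta>0$,
\begin{equation}\label{sum}
\Big\|\sum_I(A_I-\theta_I)\Big\|_{L^2}\le M\sqrt{KN}+MKn^\eta(1+Nn^{-\varrho}).
\end{equation}
\end{lem}

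\begin{proof}
\emph{One cell.} Let $\psi_r=\psi_r(z_1,\dots,z_R)$ be the term $Q(X_j,0)+\mathcal M_j$ of Lemma \ref{L1} that belongs to the observation $z_r$, with $\psi_r=0$ if $z_r=\emptyset$. Under $\pi^{\otimes R}$, Lemma \ref{L1} and the exchangeability of the blocks give
\[
\int\psi_r\,\pi(dz_r)=\frac{\theta_I}R\ \text{ a.s.},\qquad \E|\psi_r|^\gamma\le\frac{MN}R\le M,\qquad \E\Big(\sum_r\psi_r-\theta_I\Big)^2\le MN .
\]
For the last bound, note that the terms $Q(X_j,0)$ form a sum of $R$ independent variables, each of variance at most $Mqp$. Define
\[
e_r=\int\psi_r\,\mu(dz_r),\qquad \xi_r^I=\psi_r-\theta_I/R+e_r .
\]
Then
\begin{equation}\label{centred}
\int\xi_r^I\,\widetilde\pi(dz_r)=0\quad\text{a.s.}
\end{equation}
Since $\mu\le\pi$ and $\mu$ has mass at most $L/R$, H\"older's inequality gives $\|e_r\|_{L^\gamma}\le MR^{-1+1/\gamma}$.

To account for Step 4, let $\Xi=\sum_i(1+|W_i|)$ before that step. By (\ref{mom}), Jensen's inequality and the moments of the binomial law, $\E\Xi^\gamma\le MN^\gamma$. As $|A_I-A_I^\circ|\le M\Xi\one_{\{\Xi>\bar N\}}$, we get $\E(A_I-A_I^\circ)^2\le MN^\gamma\bar N^{2-\gamma}$. This is bounded for large $\gamma$, because $\kappa<\kappa'$.

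By (\ref{dom}), these moment bounds and Lemma \ref{L2} also hold under $\widetilde\pi^{\otimes R}$. Under that law, for large $\gamma$, we have $\|\xi_r^I\|_{L^\gamma}\le M$ and
\begin{equation}\label{onecell}
\Big\|\sum_r\xi_r^I\Big\|_{L^2}\le M(\sqrt N+n^\eta),\qquad \Big\|A_I-\theta_I-\sum_r\xi_r^I\Big\|_{L^2}\le Mn^\eta(1+Nn^{-\varrho}).
\end{equation}

\emph{Two cells.} Let $I\ne I'$. Let $\varpi$ be the law of $(Z_r^I,Z_r^{I'})$ and $\varpi_0$ the product of its marginals. By D1, both give mass at most $M(qp)^2$ to the set where neither coordinate is $\emptyset$. They have the same marginals, so $|\varpi-\varpi_0|$ has total mass at most $M(qp)^2\le M/R$.

Consider $\E[\xi_r^I\xi_{r'}^{I'}]=\int\xi_r^I\xi_{r'}^{I'}\,d\varpi^{\otimes R}$. Under any product of factors $\varpi$ and $\varpi_0$, the data of each single cell keep their law. If the $r$th factor is $\varpi_0$, the integral vanishes: integrate first over $z_r^I$, on which $\xi_{r'}^{I'}$ does not depend, and use (\ref{centred}). It also vanishes if the $r'$th factor is $\varpi_0$.

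We may therefore replace the factors $r$ and $r'$ by $\varpi-\varpi_0$. H\"older's inequality and $|\varpi-\varpi_0|\le\varpi+\varpi_0$ then give
\[
|\E[\xi_r^I\xi_{r'}^{I'}]|\le MR^{-2(1-2/\gamma)}\quad(r\ne r'),\qquad |\E[\xi_r^I\xi_{r}^{I'}]|\le MR^{-(1-2/\gamma)} .
\]
The sum over $r$ and $r'$ is at most $MR^{4/\gamma}\le Mn^{2\eta}$ for large $\gamma$. Together with (\ref{onecell}), this proves (\ref{sum}).
\end{proof}

The next lemma uses the fact that the weights depend only on ranks and censoring indicators. The use of random signs in its proof follows Bradley (1983).

\begin{lem}\label{L4}
Let $I$ and $I'$ be cells, possibly equal. Replacing the $R$ blocks by independent copies changes $\E[(A_I-\theta_I)(A_{I'}-\theta_{I'})]$ by at most $M$. Consequently (\ref{sum}) holds for the original blocks.
\end{lem}

\begin{proof}
Let $\mathbf O_1,\dots,\mathbf O_R$ be the blocks, and let $\mathbf O_1^*,\dots,\mathbf O_R^*$ be copies independent of each other and of the data. We replace one block at a time, starting from the last. Fix $r$ and let
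\[
\mathcal F=\sigma(\mathbf O_1,\dots,\mathbf O_{r-1},\mathbf O^*_{r+1},\dots,\mathbf O^*_R).
\]

\emph{A covariance inequality.} Let $c$ be an $\mathcal F$-measurable vector with Euclidean norm $|c|_2\le c_0$. Let $\phi$ be a deterministic vector-valued function of a block, of the same finite dimension, with $\ell^1$ norm $|\phi|_1\le\phi_0$. We claim that
\begin{equation}\label{cov}
\big|\E\langle c,\phi(\mathbf O_r)\rangle-\E\langle c,\phi(\mathbf O_r^*)\rangle\big|\le4\sqrt2\,c_0\phi_0\,\alpha(q).
\end{equation}
The left side is at most $c_0\E|w|_2$, where $w=\E[\phi(\mathbf O_r)|\mathcal F]-\E\phi(\mathbf O_r)$. For a vector $\epsilon$ of independent signs, Khintchine's inequality gives $|w|_2\le\sqrt2\,\E_\epsilon|\langle\epsilon,w\rangle|$. For fixed $\epsilon$, the number $\E|\langle\epsilon,w\rangle|$ is the covariance of $\langle\epsilon,\phi(\mathbf O_r)\rangle$ with the sign of $\langle\epsilon,w\rangle$. The first variable is bounded by $\phi_0$, and the second is a function of the earlier blocks. The covariance inequality for bounded variables bounds this by $4\phi_0\alpha(q)$, which proves (\ref{cov}).

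\emph{Dependence on one block.} Given $\mathcal F$, write $A_I-\theta_I=g_I(z)$, where $z$ is the contribution of block $r$ to $I$. By Step 4, $|g_I|\le M\bar N$. Give $z=(x,y,\delta)$ the two coordinates $\mathcal H^{-1}(x)$ and $F_Y(y)$ in $[0,1]$, where $F_Y$ is the continuous distribution function of $Y$ given $X\in\Cc$.

Let $k=\lceil(\nu+1)\log_2n\rceil$. If the other blocks contribute more than $\bar N$ points to $I$, then $g_I$ is constant and we mark nothing. Otherwise we mark, on each of the two axes, the dyadic intervals of length $2^{-k}$ that contain the coordinate of one of these points. Let $b_I(z)\in\{0,1,2\}$ count the coordinates of $z$ that lie in marked intervals, with $b_I(\emptyset)=0$.

The unmarked part of the square consists of at most $(\bar N+1)^2$ rectangles. On each of them, and for each value of $\delta$, all ranks are constant, and so are all weights. On such a rectangle $g_I$ is therefore a linear combination of $1-\delta$, $\delta$ and $\delta\varphi(x,y)$, with coefficients bounded by $M\bar N$. Each rectangle is a disjoint union of at most $4k^2$ dyadic rectangles with sides at least $2^{-k}$.

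Let $\phi_I(z)$ list $\one_{\{z=\emptyset\}}$ and the products of those three functions with the indicators of all dyadic rectangles with sides at least $2^{-k}$. A point lies in $(k+1)^2$ such rectangles. Hence
\[
\bar g_I:=g_I\one_{\{b_I=0\}}=\langle c_I,\phi_I\rangle,\qquad |c_I|_2\le M\bar N^2k,\qquad|\phi_I|_1\le Mk^2,
\]
where $c_I$ is $\mathcal F$-measurable. Apply (\ref{cov}) to $c_I\otimes c_{I'}$ and $\phi_I\otimes\phi_{I'}$. It shows that replacing block $r$ changes $\E[\bar g_I\bar g_{I'}]$ by at most $M\bar N^4k^6q^{-\nu}$.

For the marked part, $|g_Ig_{I'}-\bar g_I\bar g_{I'}|\le M\bar N^2(b_I+b_{I'})$. With the block $\mathbf O_r^*$ we have $\E b_I\le Mq\bar N2^{-k}\le M\bar Nq^{-\nu}$. The function $b_I$ has the form required in (\ref{cov}), with $c_0=(2\bar N)^{1/2}$ and $\phi_0=2$. So the same bound holds with the block $\mathbf O_r$.

The $R$ replacements together cost at most
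\[
MR\bar N^4k^6q^{-\nu}\le Mn^{(2\nu+6)\kappa'-\nu}\log^6n ,
\]
which is bounded by H1. The square of the left side of (\ref{sum}) thus changes by at most $MK^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix $h\in\mathcal B_n$, a window $B$ and a segment. The window contains $K=h^d/p$ cells, and $KN=Rqh^d\asymp nh^d/\log n$. By Lemma \ref{L4}, applied with $\eta/2$, any admissible functions satisfy
\begin{equation}\label{key}
\Big\|\frac1{KN}\sum_{I\subset B}(A_I-\theta_I)\Big\|_{L^2}\le M\varepsilon_n,\qquad \varepsilon_n=\sqrt{\frac{\log n}{nh^d}}+n^{-\varrho+\eta}+n^{-\kappa+\eta}.
\end{equation}
Let $P=v^\top\beta_0$ be the Taylor polynomial of $m$ at $x_B$, of degree less than $s$. On $B$ it is bounded and Lipschitz with constant $M$, and $|m-P|\le Mh^s$. The system (\ref{normal}) reads $\widehat\Sigma(\beta-\beta_0)=\widehat\zeta$, where
\begin{align*}
\widehat\Sigma&=\frac1{KN}\sum_{I\subset B}\sum_iW_i\delta_iY_i^{-2}v(x_I)v(X_i)^\top,\\
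\widehat\zeta&=\frac1{KN}\sum_{I\subset B}\sum_iW_i\delta_iv(x_I)\{Y_i^{-1}-P(X_i)Y_i^{-2}\}.
\end{align*}

The coordinates of $v(x_I)\{t^{-1}-P(x)t^{-2}\}$ are admissible. With $r_2(x)=f(x)\E[T^{-2}|X=x]$, the centring of $\widehat\zeta$ in (\ref{key}) is $h^{-d}\sum_Iv(x_I)\int_Ir_2(m-P)\,dx=O(h^s)$. Hence $\|\widehat\zeta\|_{L^2}\le M(\varepsilon_n+h^s)$.

For $\widehat\Sigma$, put $a'=\min\{a,\kappa'-\kappa\}$. Then $p^{1-a'}\le n^{\kappa'-1}\le h^d$. For $x,x'$ in one cell this gives
\[
\|v(x)-v(x')\|\le M\|x-x'\|/h\le M\|x-x'\|^{a'} .
\]
Hypothesis D3 holds with $a'$ in place of $a$, and $a'+b>0$. So (\ref{key}), with $a'$ and a small $\eta$, shows that $\widehat\Sigma$ differs from $h^{-d}\sum_I\int_Iv(x_I)v(x)^\top r_2(x)\,dx$ by $o(1)$ in $L^2$, uniformly in $h$ and $B$. This matrix is within $Mp^{1/d}/h=o(1)$ of $h^{-d}\int_Bvv^\top r_2\,dx$. The least eigenvalue of the latter is bounded below, because $r_2\ge1/(L\tau^2)$.

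Call the segment \emph{bad} if its solution satisfies $\|\beta-\beta_0\|>M_1(\varepsilon_n+h^s)$. By Chebyshev's inequality, this has probability at most $1/16$ for a large constant $M_1$. If fewer than half of the segments are bad, the median obeys the same bound, and then $\sup_B|\widehat m_h-m|\le M(\varepsilon_n+h^s)$.

The segments are at least $2Rq$ apart. Replace the indicators of badness by independent copies, starting from the last. As they take two values, each replacement changes the probability of any event by at most $2\alpha(2Rq)$. Thus at least half of the segments are bad with probability at most
\[
2^S16^{-S/2}+2S\alpha(2Rq)\le Mn^{-2}\log^3n ,
\]
where we used $\nu\ge2$. All the bandwidths in $\mathcal B_n$ together have at most $2n^{1-\kappa'}$ windows. A union bound gives (\ref{main}) with the stated probability, and the Borel--Cantelli lemma gives the last assertion.
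\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
It suffices to treat the two rates separately.

\emph{The first rate.} This is the classical argument for the uniform norm (Stone, 1982). Take $C=\tau+1$. Given $X=x$, let $T$ be uniform on $[3/2,2]$ with probability $w(x)$, and uniform on $[1,3/2]$ otherwise. Then $m(x)$ is a smooth function of $w(x)$ with positive derivative. Let $m_0$ be its value at $1/2$.

Take an integer $1/h\asymp(n/\log n)^{1/(2s+d)}$, and let $x_1,\dots,x_k$ be the centres of the $k=h^{-d}$ cubes of side $h$. Put $m_j=m_0+c_1h^s\phi((\cdot-x_j)/h)$, where $\phi$ is smooth, supported in $(-1/2,1/2)^d$, and $\phi(0)=1$. For small $c_1$, D2 holds, and D3 holds because $s\ge a$. The Kullback divergence of the $j$th sample law from that of $m_0$ is at most $Mc_1^2nh^{2s+d}\le\frac14\log k$. By Fano's lemma (Tsybakov, 2009, Corollary 2.6), every test among these laws has maximal error at least $3/4-\log2/\log k$. The functions are at least $c_1h^s$ apart, which gives the first rate.

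\emph{The second rate.} We compare two mixtures, as in Robins et al.\ (2009), and match their moments to a high order. Aronow and Lopatto (2026) use high-order matching with a rough design. Here the design is uniform, and the roughness is placed in the small population that survives to late times.

Fix an integer $J>2\varrho/\eta$, and put
\[
\varepsilon=n^{-(1+2/J)/(d+a)},\qquad\sigma=\varepsilon^a/2 .
\]
Constants may now depend on $J$.

\emph{Step 1: the perturbations.} Choose a smooth $u\ge0$ supported in $[-1,1]^d$ whose integer translates sum to one. Choose a smooth $\phi$ with values in $[0,1]$, equal to one on $[-1,1]^d$ and supported in $(-2,2)^d$. For $i\in\mathbb Z^d$ write $u_i(x)=u(x/\varepsilon-i)$ and $\phi_i(x)=\phi(x/\varepsilon-i)$. Only $O(\varepsilon^{-d})$ sites $i$ matter on $\Cc$. The \emph{colour} of $i$ is its class in $(\mathbb Z/4\mathbb Z)^d$. Functions $\phi_i$ of the same colour have disjoint supports.

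For $0<\gamma_1<1/J$ and $z$ near zero define
\[
\Psi(z)=\sum_{e\in\{\pm1\}^J}\log\frac{1+\gamma_1\sum_je_j+z\prod_je_j}{1+\gamma_1\sum_je_j-z\prod_je_j}.
\]
This function is smooth and odd. From $1/y=\int_0^\infty\exp(-ty)\,dt$ we get
\[
\Psi'(0)=2\int_0^\infty\exp(-t)(-2\sinh\gamma_1t)^J\,dt\ne0 .
\]
For small $\gamma_2>0$ we may thus set $z_i(x)=\Psi^{-1}(\gamma_2\varepsilon^bu_i(x))$.

Attach signs $\omega_{i,0},\dots,\omega_{i,J}$ to each site. For $\chi=\pm1$, the prior $\Pi_\chi$ draws them independently across sites, and uniformly subject to $\prod_{j=0}^J\omega_{i,j}=\chi$. Under either prior, any $J$ signs of a site are independent and uniform.

Number the pairs (colour, $e$) as $k=1,\dots,k_0$, where $k_0=4^d2^J$. With sums over the sites of the given colour, put
\[
\zeta_k(x)=\gamma_1\sum_i\phi_i(x)\sum_{j=1}^Je_j\omega_{i,j},\qquad \xi_k(x)=\sum_iz_i(x)\,\omega_{i,0}\prod_{j=1}^Je_j .
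\]
Both are linear in the signs. Wherever $z_i\ne0$ we have $\phi_i=1$. The substitution $e_j\mapsto e_j\omega_{i,j}$ therefore shows that, under $\Pi_\chi$ and for every $x\in\Cc$,
\begin{equation}\label{identity}
\sum_{k=1}^{k_0}\log\frac{1+\zeta_k+\xi_k}{1+\zeta_k-\xi_k}=\sum_i\Psi(\chi z_i(x))=\chi\gamma_2\varepsilon^b .
\end{equation}

\emph{Step 2: the laws.} Let $\rho=2^{-1/(2k_0+1)}$. Define $\bar H_{-1}=1$, $\bar H_0=\sigma$, $\bar H_{2k_0+1}=\sigma/2$, $\bar H_{2k_0+2}=0$, and
\[
\bar H_{2k-1}=\sigma\rho^{2k-1}(1+\zeta_k+\xi_k),\qquad \bar H_{2k}=\sigma\rho^{2k}(1+\zeta_k-\xi_k),\qquad1\le k\le k_0 .
\]
Put $p_l(x)=1-\bar H_l/\bar H_{l-1}$. If $\gamma_1$, and then $\gamma_2$, are small, we have $0<p_l<2(1-\rho)\le1/k_0$ for $1\le l\le2k_0+1$.

For a small $\iota>0$, split $[1,1+\iota]$ into consecutive intervals $\mathcal I_0,\dots,\mathcal I_{2k_0+1}$, and let $\mathcal I_{2k_0+2}=[2-\iota,2]$. Assign $\mathcal I_2,\mathcal I_4,\dots,\mathcal I_{2k_0}$ to $C$ and the other intervals to $T$. Given $X=x$, let $T$ and $C$ be independent, with the following laws. Each variable, if it has not fallen in an earlier interval, falls in its next interval $\mathcal I_l$ with probability $p_l(x)$, and is then uniform on it. The remaining mass of $C$ is put at $\tau+1$.

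Then $Y$ falls in $\mathcal I_l$ with probability $\bar H_{l-1}-\bar H_l$, it is uniform there, and $l$ determines $\delta$. So \emph{the density of one observation is an affine function of the signs}. On the other hand, by (\ref{identity}),
\begin{equation}\label{late}
\Pp(T\in\mathcal I_{2k_0+2}\mid X=x)=\frac\sigma2\prod_{k=1}^{k_0}\frac{\bar H_{2k-1}}{\bar H_{2k}}=\frac\sigma2\,\rho^{-k_0}\exp(\chi\gamma_2\varepsilon^b)=:\vartheta_\chi .
\end{equation}
This number does not depend on $x$, and depends on the signs only through $\chi$.

\emph{Step 3: the hypotheses.} Given $\gamma_0>0$, we can choose $\gamma_1$ and then $\gamma_2$, independently of $n$, so that
\[
|\zeta_k|+\varepsilon\|\nabla\zeta_k\|\le\gamma_0,\qquad|\xi_k|+\varepsilon\|\nabla\xi_k\|\le\gamma_0\varepsilon^b .
\]
Up to the end of $\mathcal I_0$, $\bar F(t|x)$ does not depend on $x$. Afterwards it is $\sigma$ times a smooth function of the $\zeta_k$ and $\xi_k$, whose derivatives are bounded uniformly in $t$ and $\iota$. Hence
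\[
|\bar F(t|x)-\bar F(t|x')|\le M\gamma_0\varepsilon^a\min\{1,\|x-x'\|/\varepsilon\}\le M\gamma_0\|x-x'\|^a .
\]

Let $\Lambda$ be the average of the uniform laws on the $k_0$ intervals of $C$. At relative position $y\in[0,1]$ in $\mathcal I_{2k}$,
\[
\lambda=\frac{k_0p_{2k}}{1-yp_{2k}}\le2,\qquad p_{2k}=1-\rho+\frac{2\rho\,\xi_k}{1+\zeta_k+\xi_k}.
\]
Hence $|\lambda(t|x)-\lambda(t|x')|\le M\gamma_0\varepsilon^b\min\{1,\|x-x'\|/\varepsilon\}\le M\gamma_0\|x-x'\|^b$. So D3 and D4 hold for small $\gamma_0$, whatever the value of $\iota$. Hypothesis M2 holds by construction.

Now fix $n$ and let $\iota\to0$. The probabilities of the intervals are smooth in $x$ and do not depend on $\iota$. By (\ref{late}), $\E[T^{-\ell}|X=x]$ converges to the constant $1-\vartheta_\chi+2^{-\ell}\vartheta_\chi$, uniformly and with all its derivatives in $x$. In the same sense, $m$ converges to
\[
m_\chi=\frac{1-\vartheta_\chi/2}{1-3\vartheta_\chi/4},\qquad\text{and}\qquad m_{1}-m_{-1}\ge\frac{\vartheta_1-\vartheta_{-1}}4\ge\frac{\gamma_2\varepsilon^{a+b}}8 .
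\]
There are finitely many configurations of signs. We can thus fix $\iota$ so that all of them satisfy D2 and $\sup_\Cc|m-m_\chi|\le\gamma_2\varepsilon^{a+b}/32$. An estimator with error below $\gamma_2\varepsilon^{a+b}/32$ then identifies $\chi$.

\emph{Step 4: the two mixtures are close.} Call an observation \emph{late} if $Y\notin\mathcal I_0$. This has probability $\sigma$, whatever the covariate and the signs. Let $\mathcal E$ be the event that each set $\{\phi_i\ne0\}$ contains at most $J$ late observations. Then
\[
\Pp(\mathcal E^c)\le M\varepsilon^{-d}(n\sigma\varepsilon^d)^{J+1}\le Mn^{1+2/J-2(J+1)/J}=M/n .
\]
In the likelihood, an observation that is not late contributes a factor free of the signs. A late observation at $x$ contributes an affine function of the signs of the sites with $\phi_i(x)\ne0$. On $\mathcal E$, each monomial in the expanded likelihood thus involves at most $J$ signs of each site, and has the same mean under $\Pi_1$ and $\Pi_{-1}$.

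The two mixture densities therefore agree on $\mathcal E$, and their total variation distance is $O(1/n)$. Every test of $\chi$ has maximal error at least $1/2-O(1/n)$. Finally $\varepsilon^{a+b}=n^{-(1+2/J)\varrho}$ and $2\varrho/J<\eta$, so $\gamma_2\varepsilon^{a+b}/32\ge n^{-\varrho-\eta}$ for large $n$.
\end{proof}

\end{document}
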